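\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{The Lifetime of a Secret Codebook in Covert Communication over AWGN Channels at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One codeword from a secret Gaussian codebook looks exactly like white noise to an adversary. This paper determines for how many transmissions a fixed secret codebook can keep this property, in total variation distance (TVD), at low signal-to-noise ratio $\theta$. Messages are independent and uniform, and the codebook has $M=e^{rn\theta/2}$ words of length $n$, with $0<r<1$. We optimize over all random codebooks and allow a vanishing fraction of dummy blocks. Let $\kappa>0$ solve $\ln(1+\kappa)=(1-r)\kappa$. For $\theta=n^{-\tau}$ with $0<\tau<1$, the least TVD jumps from $0$ to $1$ when the most used codeword has been sent about $\kappa/\theta$ times. The resulting lifetime is asymptotic to $\kappa Mn^{\tau}$ for $\tau>1/2$ and to an explicit multiple of $M\sqrt n$ for $\tau=1/2$. It equals $M\exp\{-(r/(2\kappa)+o(1))n^{1-2\tau}\}$ for $\tau<1/2$. For codewords of the given power, the same threshold governs covertness against an adversary who is slightly uncertain of his noise level. We also find the exact exponent of the optimal lifetime at every sufficiently small fixed $\theta$, and that of the ordinary Gaussian codebook at every $\theta$ and rate. The ordinary codebook is not optimal: for $\tau\ge1/2$ it loses a factor of order at least $\sqrt n$.
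\end{abstract}

\begin{IEEEkeywords}
Covert communication, secret codebook, codebook reuse, total variation distance, unicity distance.
\end{IEEEkeywords}

\section{Introduction}
In covert communication, Alice sends a message to Bob while an adversary, Willie, tries to decide whether she is transmitting. Over an additive white Gaussian noise (AWGN) channel with a known noise level, $n$ channel uses carry order $\sqrt n$ covert bits \cite{Bash}. The constants in this square root law and its second order terms have been studied in \cite{Wang,Bloch,Tahmasbi,Zhang}. The law can be exceeded when Willie is uncertain of his noise level \cite{Lee,He}, because a signal that looks like white noise is then confused with a small rise of that level. Imitating a prescribed output distribution in this way is called stealth in \cite{Hou}.

Many of these analyses use a Gaussian codebook whose distribution is public and whose realization is secret. Under this assumption Yu, Wei and Luo \cite{Yu} expressed the TVD at Willie through incomplete gamma functions, and studied it along the scaling law
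\begin{equation}\label{scaling}
\bm{snr}=\theta_n=n^{-\tau},\qquad 0<\tau<1 .
\end{equation}
The assumption makes Willie's observation exactly white, but only for one block. Accordingly, the secret codebook in \cite{Bash2} is used once. A codebook is a very large secret, and one would like to install it once and keep it. We therefore ask how long its output stays white when it is reused, and which random codebook lasts longest.

Two familiar estimates give different answers. A message is repeated after about $\sqrt M$ blocks, which is the birthday bound. At low $\bm{snr}$, however, Willie cannot recognize a repetition. Shannon's unicity distance \cite{Shannon} compares the accumulated redundancy with the entropy of the key, and here that entropy is infinite. We show that the deciding event is that one codeword is sent often enough for its outputs to form a cluster which white noise would not contain.

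The key sizes in \cite{Bloch,Bouette,Yu2} concern a public code with a fresh key for each block, so they do not address this question. The closest work known to us is that of Banks \emph{et al.} \cite{Banks}. They bound the detection threshold of a Gaussian mixture from above and below, for a given prior, a fixed number of clusters and a sample size proportional to the dimension. In our problem the number of clusters is superpolynomial, the prior is to be optimized, and the two bounds meet. The contributions are as follows.
\begin{itemize}
\item For vanishing $\bm{snr}$, including all of \eqref{scaling}, and any fixed fraction $r<1$ of capacity, we find the sharp threshold for the optimal lifetime (Theorem \ref{main}). One test detects every codebook beyond the threshold. The scheme that reaches it sends a dummy block with probability at most $3/n$.
\item The threshold is also the limit of covertness at the given power, under a small uncertainty in Willie's noise level (Corollary \ref{covert}).
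\item At fixed $\bm{snr}$ and rates below capacity, we bound the lifetime exponent of every codebook. The bound is exact for small $\bm{snr}$ and for low rates (Theorem \ref{fixed}).
\item We find the lifetime exponent of the ordinary Gaussian codebook for every $\bm{snr}$ and rate, and show that this codebook is suboptimal throughout \eqref{scaling} (Theorem \ref{plain}).
\end{itemize}

Several tools come from statistics. The converse uses a scan over subsets, as in submatrix detection \cite{Butucea}. The achievability proof uses Hoeffding's decomposition \cite{Hoeffding} and the principle of matching low order moments, for which see \cite{Wu}. Its aim is that of quiet planting \cite{Krzakala}. The exponent in Theorem \ref{plain} is an analogue of the detection boundary for sparse mixtures \cite{Donoho}.

Section II describes the model. Sections III and IV treat vanishing and fixed $\bm{snr}$, and Section V treats the ordinary Gaussian codebook. Section VI gives numerical values and Section VII concludes.

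\section{The Channel Model and the Reuse of a Codebook}
Transmission takes place in $T$ blocks of length $n$. In block $t$, Alice sends $X_t\in\mathbb R^n$, and Bob and Willie receive
\[
Y_t=X_t+N_{B,t},\qquad Z_t=X_t+N_{W,t}.
\]
As in \cite{Yu}, the noise levels are equal. All noise vectors are independent with law $\mathcal N(0,I_n)$. The messages $W_1,\dots,W_T$ are independent, uniform on $\{1,\dots,M\}$ and unknown to Willie.

An \emph{$(n,M,\epsilon)$ scheme} consists of a random secret of arbitrary distribution and size, independent of the messages and the noise. The secret determines codewords $c_1,\dots,c_M\in\mathbb R^n$ and a randomized encoder $W\mapsto X$ such that
\[
\Pr[X\ne c_W\mid\text{secret}]\le\epsilon .
\]
The same encoder is used in every block, with fresh private randomness. A block with $X\neq c_W$ is a \emph{dummy block}. The case $\epsilon=0$ is an arbitrary secret codebook with the usual encoder. The \emph{ordinary Gaussian codebook} has $\epsilon=0$ and independent codewords of law $\mathcal N(0,\theta I_n)$.

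Willie knows the scheme but not the secret. Let $V$ denote the TVD, and put
\[
\gamma=\mathcal N(0,(1+\theta)I_n),\qquad V_T=V\big(P_{Z_1\cdots Z_T},\gamma^{\otimes T}\big).
\]
The quantity $V_T$ is nondecreasing in $T$, and $V_1=0$ for the ordinary Gaussian codebook. By the triangle inequality, the formula of \cite{Yu} for the TVD from pure noise, taken at blocklength $nT$, holds for the reused codebook up to an error $V_T$. For $\delta\in(0,1)$, the \emph{optimal lifetime} is
\[
T^*=\sup\{T:\ \text{some $(n,M,\epsilon)$ scheme has }V_T\le\delta\}.
\]

Limits are taken as $n\to\infty$. We always assume that $\theta=\theta_n$ is bounded and that $n\theta/\ln^2n\to\infty$. Unless a rate $R$ is specified,
\[
M=\lceil e^{rn\theta/2}\rceil\quad\text{for a fixed } r\in(0,1).
\]
In particular $n=M^{o(1)}$. We write
\[
\rho=\frac{\theta}{1+\theta},\qquad \lambda=\frac TM,\qquad J(x)=\frac{x-1-\ln x}{2}.
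\]
Densities and $L^p$ norms of functions of the outputs are taken with respect to powers of $\gamma$.

\section{The Optimal Lifetime at Vanishing SNR}
\subsection{The Threshold}
The function $2J(1+y)/y$ increases from $0$ to $1$ on $(0,\infty)$. Let $\kappa$ be the point where it equals $r$, that is,
\[
\ln(1+\kappa)=(1-r)\kappa .
\]
Since $J(1+y)<y^2/4$, we have $\kappa>2r$. Let $H(k,x)=k\ln(k/x)-k+x$ be the Poisson tail exponent. It is homogeneous of degree one, and decreasing in $x$ on $(0,k]$. For $y>0$ define
\begin{equation}\label{Tn}
T_n(y)=M\lambda_y,\qquad\text{where }\lambda_y\in(0,y/\theta)\text{ solves }H(y/\theta,\lambda_y)=\ln M .
\end{equation}
This is approximately the time at which the most used codeword has been sent $y/\theta$ times. It is increasing in $y$.

\begin{Theorem}\label{main}
Let $\theta\to0$, $n\theta/\ln^2n\to\infty$ and $M=\lceil e^{rn\theta/2}\rceil$ with $0<r<1$.
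\begin{enumerate}
\item If $y>\kappa$, $T\ge T_n(y)$ and $\epsilon\to0$, then $V_T\to1$ uniformly over all $(n,M,\epsilon)$ schemes.
\item There are $(n,M,3/n)$ schemes, with vanishing error probability per block at Bob, such that $V_T\to0$ whenever $y<\kappa$ and $T\le T_n(y)$.
\end{enumerate}
Hence $T^*=T_n(\kappa+o(1))$ for every $\delta\in(0,1)$ and $3/n\le\epsilon\to0$. For $\theta=n^{-\tau}$ this gives
\begin{equation}\label{three}
T^*=\begin{cases}
(1+o(1))\,\kappa\,Mn^{\tau}, & \tau>1/2,\\
(1+o(1))\,\omega\kappa\,M\sqrt n, & \tau=1/2,\\
M\exp\big\{-\big(\frac{r}{2\kappa}+o(1)\big)n^{1-2\tau}\big\}, & \tau<1/2,
\end{cases}
\end{equation}
where $\omega\in(0,1)$ solves $\omega-1-\ln\omega=r/(2\kappa)$.
\end{Theorem}

To obtain \eqref{three} from the two parts, write $\lambda_y=\omega_n y/\theta$. Then \eqref{Tn} reads $\omega_n-1-\ln\omega_n=(\theta/y)\ln M$, and the right side is asymptotic to $rn\theta^2/(2y)$. The same equation shows that $T_n(y)=M^{1+o(1)}$ whenever $\theta\to0$.

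\begin{Corollary}\label{covert}
In the setting of Theorem \ref{main}, let Willie's noise variance be unknown to him, constant in time and uniform on $[1,1+\zeta]$, where $\zeta\to0$ and $\theta/\zeta\to0$. Consider the schemes with $\epsilon\to0$ whose codewords all have energy at least $(1-o(1))n\theta$. For $T\le T_n(y)$ with $y<\kappa$, there is such a scheme for which the TVD between transmission and silence tends to $0$. For $T\ge T_n(y)$ with $y>\kappa$, this TVD tends to $1$ for every such scheme.
\end{Corollary}

\begin{Remark}
For $\tau>1/2$ the lifetime solves, to first order,
\[
T\Big(\frac{n\theta}{2}-\ln M\Big)=\frac{nM}{2}\ln\Big(1+\frac{\theta T}{M}\Big).
\]
This is Shannon's unicity equation, with the key entropy replaced by the information in $T/M$ noisy copies of each codeword. For $\tau\le1/2$ the equation overestimates the lifetime, because the codewords are not used equally often.
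\end{Remark}

\subsection{The Test at the Adversary}
Say that index $i$ is \emph{used} in a block if $W=i$ and $X=c_i$. Let $p_i\le1/M$ be the probability of this event given the secret. Call $i$ \emph{regular} if
\[
p_i\ge\frac{1-\sqrt\epsilon}{M}\qquad\text{and}\qquad\Big|\frac{\|c_i\|^2}{n\theta}-1\Big|\le n^{-1/4}.
\]

\begin{Lemma}\label{energy}
Let $T\ge n^9$ and $\epsilon\to0$. There is a test with rejection probability $o(1)$ under $\gamma^{\otimes T}$ and the following property. For every scheme and every value of the secret, either the test rejects with conditional probability $1-o(1)$, or at least $M/2$ indices are regular. The $o(1)$ terms are uniform.
\end{Lemma}
\begin{proof}
Put $F=e^{-\|X\|^2/n}$. For $j=1,2$, the statistic
\[
(1-2j/n)^{-n/2}\exp\{-j\|Z\|^2/(n-2j)\}
\]
is bounded by a constant and has conditional mean $F^j$ given $X$. Its mean under $\gamma$ is $\nu_j=(1+2j\theta/n)^{-n/2}=e^{-j\theta}+O(\theta^2/n)$. Reject if either empirical mean differs from $\nu_j$ by more than $n^{-4}$. By Chebyshev's inequality, the false alarm probability is $O(n^8/T)$.

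Given the secret, the blocks are i.i.d. Thus the test rejects with probability $1-O(n^8/T)$ unless $|\E F^j-\nu_j|\le2n^{-4}$ for both $j$. In that case $\E(F-e^{-\theta})^2=O(\theta^2/n)$, and so
\[
\Pr\big[\,|\|X\|^2/(n\theta)-1|>n^{-1/4}\big]=O(n^{-1/2}).
\]
Since $\sum_ip_i\ge1-\epsilon$, at most $\sqrt\epsilon M$ indices violate the first condition of regularity. Among the others, $O(Mn^{-1/2})$ violate the second.
\end{proof}

Given the secret, the numbers of uses are multinomial and hence negatively associated \cite{Joag}. So for any $k$, the number of regular indices used at least $k$ times has variance at most its mean.

\begin{proof}[Proof of Theorem \ref{main}, part 1]
We may take $T=\lceil T_n(y)\rceil$. Fix $y'\in(\kappa,y)$ and put $k=\lceil y'/\theta\rceil$. Since $J(1+y')>ry'/2$, there is $x_0\in(1,1+y')$ with $J(x_0)>ry'/2$. Willie rejects if the test of Lemma \ref{energy} rejects, or if some set $S$ of $k$ blocks satisfies
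\begin{equation}\label{scan}
\frac1{kn}\Big\|\sum_{t\in S}Z_t\Big\|^2\ge x_0 .
\end{equation}
Under $\gamma^{\otimes T}$, the union and Chernoff bounds show that \eqref{scan} occurs with probability at most
\[
T^ke^{-nJ(x_0/(1+\theta))}=\exp\{n(ry'/2-J(x_0)+o(1))\}\to0 .
\]

Now fix a secret with at least $M/2$ regular indices. Put $\chi=k\theta/y$, which tends to $y'/y<1$. A regular index has $Tp_i\ge\chi\lambda_y$ for large $n$. Since $k^2/T\to0$, Stirling's formula shows that it is used at least $k$ times with probability at least
\[
\Pr[\Bin(T,\chi\lambda_y/T)=k]\ge \frac{e^{-H(k,\chi\lambda_y)}}{3\sqrt k}=M^{-\chi-o(1)} .
\]
By the variance bound above, some regular index $i$ is used at least $k$ times with probability $1-o(1)$. For its first $k$ uses, the left side of \eqref{scan} has the law of $\|\sqrt k\,c_i+N\|^2/n$ with $N\sim\mathcal N(0,I_n)$. This converges in probability to $1+y'>x_0$.
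\end{proof}

\subsection{The Coding Scheme}
The empirical moments of a Gaussian codebook fluctuate, and Willie can detect these fluctuations long before \eqref{scan} occurs. We use the dummy blocks to cancel them. They also supply a pool of white samples, in which the outputs of the codewords can be hidden one codeword at a time.

In this subsection and the next, $\theta\le\theta_0$ for a small constant $\theta_0=\theta_0(r)$, and $n$ is large. We do not require $\theta\to0$.

\emph{Labels.} Let $u\sim\mathcal N(0,I_n)$ and $Z=\sqrt\theta\,u+N_W$, so that $Z\sim\gamma$. Let $\mathsf F=\{u:|\|u\|^2/n-1|\le\eta_n\}$ be the shell of probability $1-1/n$. Then $\eta_n\to0$. Define the label $U=u$ if $u\in\mathsf F$, and $U=*$ otherwise. Let $\ell_U$ be the density of $Z$ given $U$. Then $\E\ell_U=1$, and hence $\ell_*\le n$.

\emph{Features.} Let $\varphi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. Put
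\[
d=\lceil3n\theta^2+10\ln n\rceil,\qquad\varphi=(\varphi_\alpha)_{1\le|\alpha|\le d},\qquad B=(e^5n/d)^d,\qquad G=2nB .
\]
Since $\ln B\le d(5+2\ln(1/\theta))$, a small $\theta_0$ ensures $G\le M^{0.01}$ and $d/n\le3/8$. Mehler's formula gives
\[
\sum_\alpha x^{|\alpha|}\varphi_\alpha(u)^2=(1-x^2)^{-n/2}e^{x\|u\|^2/(1+x)} .
\]
Taking $x=d/n$ yields $\|\varphi(u)\|^2\le Be^{(d/n)(\|u\|^2-4n)}$. Let $\hat\varphi$ be $\varphi\,1\{\|u\|^2\le4n\}$ minus its mean. Then
\begin{equation}\label{feat}
\|\hat\varphi\|\le2\sqrt B,\qquad \E\|\hat\varphi-\varphi\|^2\le B\,\E e^{\frac38(\|u\|^2-4n)}\le Be^{-0.8n}.
\end{equation}
The number of features equals $\E\|\varphi\|^2$, which is at most $2B$.

Let $\mathsf m(U)=\E[\varphi(u)\mid U]$. This vector has mean zero and norm at most $\sqrt B$ when $U\ne*$. Therefore its norm is always at most $n\sqrt B$. For each value $v$ of the label define
\[
\sigma_v(u)=\langle\mathsf m(v),\hat\varphi(u)\rangle,\qquad g_v(z)=\E[\sigma_v(u)\mid Z=z],\qquad h_v=\ell_v-1-g_v .
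\]
We have $|g_v|\le G$, $\int g_v\,d\gamma=0$ and $\E g_U=0$.

\emph{Codebook and encoder.} The secret consists of independent copies $u_1,\dots,u_M$ of $u$, with labels $U_1,\dots,U_M$. Call $(U_1,\dots,U_m)$ \emph{balanced} if
\[
\Big\|\sum_{i\le m'}\mathsf m(U_i)\Big\|\le\frac{M}{4n\sqrt B}\qquad\text{for all }m'\le m .
\]
By Hoeffding's inequality in each coordinate, this fails with probability at most $4MBe^{-M/(64n^4B^3)}\le e^{-\sqrt M}$. Put $a=(1-1/n)/M$. For balanced labels,
\begin{equation}\label{bal}
a\Big|\sum_{i\le m}\sigma_{U_i}\Big|\le\frac1{2n},\qquad a\Big|\sum_{i\le m}g_{U_i}\Big|\le\frac1{2n}\qquad\text{everywhere.}
\end{equation}

Call the secret \emph{good} if $(U_1,\dots,U_M)$ is balanced and at most $2M/n$ labels equal $*$. This has probability $1-o(1)$. For a good secret, message $i$ is encoded as $\sqrt\theta\,u$, where $u$ is chosen as follows.
\begin{enumerate}
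\item With probability $1-1/n$, draw $u$ from its conditional law given the label $U_i$. If $U_i\ne*$, this sends the codeword $c_i=\sqrt\theta\,u_i$.
\item With probability $1/n$, draw $u$ from the density $1-na\sum_{j\le M}\sigma_{U_j}$ with respect to $\mathcal N(0,I_n)$. This is a probability density by \eqref{bal}.
\end{enumerate}
If $U_i=*$ or the secret is not good, set $c_i=\sqrt{n\theta}\,u_i/\|u_i\|$. For a secret that is not good, always send $c_W$.

This is an $(n,M,3/n)$ scheme, and all its codewords have energy $(1+o(1))n\theta$. In a given block, its input differs from that of the ordinary codebook $\{\sqrt\theta u_i\}$ with probability $o(1)$. The information density of that ensemble has mean $\frac n2\ln(1+\theta)$ and variance $n\rho$. The mean exceeds $\ln M$ by a constant multiple of $n\theta$. Shannon's random coding bound and Chebyshev's inequality therefore show that Bob's error probability vanishes.

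For a good secret, Willie's blocks are i.i.d.\ with density $f_M$, where
\begin{equation}\label{fm}
f_m=1+a\sum_{i\le m}h_{U_i}.
\end{equation}
The next lemma expresses the cancellation.

\begin{Lemma}\label{cancel}
The kernel $C(z,z')=\E[h_U(z)h_U(z')]$ satisfies $\|C\|_2\le3n^{-5}$.
\end{Lemma}
\begin{proof}
Use the orthonormal basis $e_\alpha(z)=\varphi_\alpha(z/\sqrt{1+\theta})$. We have $\E[e_\alpha(Z)\mid u]=\rho^{|\alpha|/2}\varphi_\alpha(u)$ and $\E[\varphi_\alpha(u)\mid Z]=\rho^{|\alpha|/2}e_\alpha(Z)$. Define $g^\circ_v$ and $h^\circ_v$ as above, with $\varphi$ in place of $\hat\varphi$. These two identities show that $g_v^\circ$ is the part of $\ell_v$ of degrees $1$ to $d$. So $h^\circ_v$ is its part of degree above $d$. For $f=\sum_\alpha f_\alpha e_\alpha$, Jensen's inequality gives
\[
\E\langle h_U^\circ,f\rangle^2\le\E\Big(\E\Big[\sum_{|\alpha|>d}f_\alpha e_\alpha(Z)\,\Big|\,u\Big]\Big)^2=\sum_{|\alpha|>d}\rho^{|\alpha|}f_\alpha^2 .
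\]
The Hilbert--Schmidt norm is monotone on positive operators, so
\[
\|\E[h_U^\circ\otimes h_U^\circ]\|_2^2\le\sum_{|\alpha|>d}\rho^{2|\alpha|}\le e^{-d}(1-e\rho^2)^{-n}\le n^{-10}.
\]
By \eqref{feat}, $\|h_v-h_v^\circ\|_2^2\le n^2B^2e^{-0.8n}$. Finally, $h\otimes h\le2h^\circ\otimes h^\circ+2(h-h^\circ)\otimes(h-h^\circ)$ as operators.
\end{proof}

\subsection{TVD under the Coding Scheme}
Consider $N$ samples $z_1,\dots,z_N$. Let $L_i(z_1,\dots,z_i)=\E\prod_{t\le i}\ell_U(z_t)$ be the density of $i$ outputs that share one label. Define
\begin{align}
\beta_i&=\inf_{A>0}\Big\{N^{-i/2}\|L_i1\{L_i\le A\}\|_2+\|L_i1\{L_i>A\}\|_1\Big\},\qquad\beta_0=1,\label{beta}\\
S_{ij}&=\sum_{I,K}\E\Big[\prod_{t\in I}(\ell_U(z_t)-1)\prod_{t\in K}g_U(z_t)\Big].\notag
\end{align}
The sum is over disjoint $I,K\subset\{1,\dots,N\}$ with $|I|=i$ and $|K|=j$. The following two lemmas also hold for the \emph{ordinary label} $U=u$ with $g_U=0$.

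\begin{Lemma}\label{ustat}
We have $\|S_{ij}\|_1\le(2N)^i(2G\sqrt N)^j\beta_i$. Moreover, for $0\le s\le1$,
\begin{equation}\label{betas}
\beta_i\le2N^{-is/(1+s)}\|L_i\|_{1+s}.
\end{equation}
\end{Lemma}
\begin{proof}
The summand of $S_{ij}$ is $\Delta_IF$, where $F=\E[\prod_I\ell_U\prod_Kg_U]$ and $\Delta_I$ subtracts the mean in each variable of $I$. The operator $\Delta_I$ has norm at most $1$ on $L^2$ and at most $2^i$ on $L^1$. Also $|F|\le G^jL_i(z_I)$. Split $F=F'+F''$ according to whether $L_i(z_I)\le A$ or not. Both parts have mean zero in each variable of $K$.

Terms $\Delta_IF'$ with different unions $I\cup K$ are orthogonal. There are at most $N^{i+j}$ unions, and each has at most $2^{i+j}$ terms. Their sum therefore has $L^2$ norm at most $2^{i+j}N^{(i+j)/2}G^j\|L_i1\{L_i\le A\}\|_2$.

For fixed $I$ and $z_I$, the terms $F''$ with different $K$ are orthogonal. So the sum of all $\Delta_IF''$ has $L^1$ norm at most $2^iN^iN^{j/2}G^j\|L_i1\{L_i>A\}\|_1$. This proves the first claim.

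With $x=\|L_i\|_{1+s}^{1+s}$, the two terms in \eqref{beta} are at most $(A^{1-s}x/N^i)^{1/2}$ and $A^{-s}x$. Taking $A^{1+s}=N^ix$ gives \eqref{betas}.
\end{proof}

\begin{Lemma}\label{small}
Let $\lambda\le n^2$ and let $n$ be large.
\begin{enumerate}
\item If $N\ge M^{0.99}$, then $(4\lambda)^i\beta_i\le M^{-0.4i}$ for all $i\le r/(20\theta)$.
\item For each $y<\kappa$ there is $\eta=\eta(r,y)>0$ such that $\theta\le\eta$ and $N\ge M^{1-\eta}$ imply
\[
\sum_{3\le i\le y/\theta}(4\lambda)^i\beta_i\le M^{-1.1}.
\]
\end{enumerate}
\end{Lemma}
The proof is a Gaussian calculation, given in Appendix \ref{appA}.

\begin{Proposition}\label{hybrid}
Let $M^{0.995}\le T\le n^2M$. Put $N=\lfloor T/(2(n-1))\rfloor$ and $b=2(n-1)/M$, so that $Nb\le\lambda$. For an integer $k_0\ge3$ let $\pi=\Pr[\Bin(N,b)>k_0-2]$. Then the scheme satisfies
\begin{equation}\label{master}
V_T\le o(1)+3M\pi+2M\sum_{i=3}^{k_0}(2\lambda)^i\beta_i .
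\end{equation}
\end{Proposition}
\begin{proof}
\emph{Step 1: reduction to one codeword.} Let $P_m$ be the law of $T$ samples that, given the labels, are i.i.d.\ with density $f_m$ if $(U_1,\dots,U_m)$ is balanced, and with density $1$ otherwise. Then $P_0=\gamma^{\otimes T}$, and $P_M$ is within $o(1)$ of Willie's law.

We compare $P_m$ with $P_{m-1}$. At a cost $e^{-\sqrt M}$ in TVD, we may require balance only of $(U_1,\dots,U_{m-1})$ in the definition of $P_m$. Fix such balanced labels and put $p=1/(2n)$. By \eqref{bal} and \eqref{fm}, $f_{m-1}\ge1-aM-p=p$. Since $a=pb$,
\[
f_m=p\,(1+bh_{U_m})+(f_{m-1}-p),\qquad f_{m-1}=p\cdot1+(f_{m-1}-p).
\]
All components are nonnegative, because $b(1+G)\le1$. Reveal which samples come from the first component. The remaining samples have the same law in both cases and do not depend on $U_m$. The number from the first component is $\Bin(T,p)$, which exceeds $N$ with probability at most $e^{-\sqrt M}$ by the Chernoff bound. Summing over $m$ gives
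\begin{equation}\label{onecw}
V_T\le o(1)+M\|D-1\|_1,\qquad D=\E\prod_{t=1}^N(1+bh_U(z_t)).
\end{equation}

\emph{Step 2: expansion.} Write $1+bh_U=b\ell_U+(1-b-bg_U)$ and expand $D$ according to the set $S$ of factors that contribute $b\ell_U$. Each term is nonnegative and has integral $b^{|S|}(1-b)^{N-|S|}$. Let $D'$ be the sum over $|S|\le k_0$. Then $\|D-D'\|_1\le\pi$. Substituting $b\ell_U=b+b(\ell_U-1)$ and expanding again gives
\[
D'=\sum_{i\le k_0}\sum_{j\le N-i}(-1)^jb^{i+j}\pi_{ij}S_{ij},\qquad\pi_{ij}=\Pr[\Bin(N-i-j,b)\le k_0-i].
\]
By Lemma \ref{ustat},
\[
b^{i+j}\|S_{ij}\|_1\le(2\lambda)^i\beta_i\,\xi^j,\qquad\xi=2\lambda G/\sqrt N\le M^{-0.4}.
\]
For $i\le2$, Lemma \ref{small} bounds this by $M^{-0.4(i+j)}$.

\emph{Step 3: the terms of order at most two.} If $i+j\le2$, then $1-\pi_{ij}\le\pi$. Replacing these coefficients $\pi_{ij}$ by $1$ therefore costs at most $2\pi$. We have $S_{00}=1$ and $S_{10}=S_{01}=0$. Furthermore,
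\[
S_{20}-S_{11}+S_{02}=\sum_{t<t'}C(z_t,z_{t'}),
\]
and the terms on the right are orthogonal. By Lemma \ref{cancel}, their contribution is at most $3b^2Nn^{-5}\le3b\lambda n^{-5}=o(1/M)$.

The terms with $i\le2$ and $i+j\ge3$ contribute $O(M^{-1.2})$. For $i\ge3$ use $\sum_j\xi^j\le2$. Together with \eqref{onecw}, this proves \eqref{master}.
\end{proof}

\subsection{Achievability and Covertness}
\begin{proof}[Proof of Theorem \ref{main}, part 2]
We may take $T=\lfloor T_n(y)\rfloor$. Then $N=M^{1+o(1)}$ and $\lambda\le\lambda_y\le n^2$. Fix $y'\in(y,\kappa)$ and put $k_0=\lfloor y'/\theta\rfloor$. By Lemma \ref{small}, the last term of \eqref{master} vanishes. Put $\chi=(k_0-2)\theta/y$, which tends to $y'/y>1$. The Chernoff bound and the properties of $H$ give
\[
\pi\le e^{-H(k_0-2,\lambda_y)}\le e^{-H(k_0-2,\chi\lambda_y)}=M^{-\chi}.
\]
Thus $M\pi\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{covert}]
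At noise variance $x\ge1$, Willie's observation is obtained from that at variance $1$ by adding independent noise. It is therefore within $V_T$ of white noise of variance $x+\theta$. The uniform laws on $[1,1+\zeta]$ and $[1+\theta,1+\zeta+\theta]$ are at TVD $\theta/\zeta$. So the TVD from silence is at most $V_T+\theta/\zeta$, which vanishes for our scheme.

For the converse, use \eqref{scan} alone. Its false alarm bound is unchanged, since the noise variance is $1+o(1)$. At least $M/2$ indices have $p_i\ge(1-\sqrt\epsilon)/M$, so one of them is used $k$ times with high probability. By the energy assumption, its statistic is at least $1+y'-o(1)$ with high probability.
\end{proof}

\section{The Lifetime Exponent at Fixed SNR}
When $\theta$ is fixed, the critical clusters have bounded size, and their large deviations matter. For $k\ge2$ and $q,w>0$ put
\begin{align*}
I_k^0(q,w)&=J\Big(\frac{q+k\theta q^2}{1+\theta}\Big)+(k-1)J\Big(\frac w{1+\theta}\Big),\\
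I_k^1(q,w)&=\frac{k\theta}2(q-1)^2+J(q)+(k-1)J(w),
\end{align*}
and $\Lambda_k=I^0_k-I^1_k$. With $\min\emptyset=\infty$, define
\[
E_k=\min\{I_k^1:\ \Lambda_k\ge(k-1)R\},\qquad t_k=\frac{(k-1)R+E_k}{k},\qquad t^*=\min_{k\ge2}t_k .
\]
At $(q,w)=(1,1)$ we have $I_k^1=0$ and $\Lambda_k=\frac k2\ln(1+\theta)-\frac12\ln(1+k\theta)$. If $R<\frac12\ln(1+\theta)$, it follows that $E_k=0$ for large $k$. Hence $t^*<R$ and the minimum is attained.

\begin{Theorem}\label{fixed}
Fix $\theta>0$, $0<R<\frac12\ln(1+\theta)$ and $\delta\in(0,1)$. Let $M=\lceil e^{nR}\rceil$ and $3/n\le\epsilon\to0$. Then $\limsup\frac1n\ln T^*\le t^*$. Moreover,
\[
\lim_{n\to\infty}\frac1n\ln T^*=t^*
\]
in each of the following cases:
\begin{enumerate}
\item $R=r\theta/2$ with $0<r<1$ and $\theta\le\theta_1(r)$, where $\theta_1(r)>0$ depends only on $r$;
\item $R\le-\frac12\ln(1-\rho^2)$, in which case $t^*=R/2$.
\end{enumerate}
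\end{Theorem}
\begin{proof}
\emph{Step 1: large deviations of one cluster.} Fix $k$ and put $\mu=k\theta$. For $z_1,\dots,z_k$ with average $\bar z$, define $x$, $q$ and $w$ by
\[
x=q+\mu q^2=\frac{k\|\bar z\|^2}{n},\qquad w=\frac{\sum_t\|z_t-\bar z\|^2}{(k-1)n}.
\]
Under $\gamma^{\otimes k}$, $x$ and $w$ are independent scaled chi-square variables. By Cram\'er's theorem \cite{Dembo}, $(q,w)$ obeys the large deviation principle with rate $I_k^0$.

Now let the $z_t$ be outputs of one codeword $c$, with $\|c\|^2/(n\theta)\to1$. Rotating $c$ uniformly at random does not change the law of $(q,w)$. The resulting density $L^c$ satisfies
\[
\ln L^c=\frac{nk}2\ln(1+\theta)-\frac{n\rho}2\big(x+(k-1)w\big)-\frac{k\|c\|^2}2+\ln\E e^{k\langle c,\bar z\rangle}.
\]
The cosine of the angle between $c$ and $\bar z$ has density proportional to $(1-v^2)^{(n-3)/2}$. By Laplace's method, the last term divided by $n$ tends to
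\[
\max_{|v|<1}\Big\{v\sqrt{\mu x}+\tfrac12\ln(1-v^2)\Big\}=\mu q+\tfrac12\ln(q/x).
\]
Substitution shows that $\frac1n\ln L^c\to\Lambda_k$ uniformly on compact subsets of $(0,\infty)^2$. Chi-square tail bounds give exponential tightness under $c$. By change of measure, $(q,w)$ then obeys the large deviation principle with rate $I_k^0-\Lambda_k=I_k^1$. These statements hold along every such sequence $c$, so they hold uniformly over regular codewords and over $\sqrt\theta\,\mathsf F$.

\emph{Step 2: converse.} Let $t\in(t^*,R)$, and take $k$ and $(q,w)$ that attain $t^*$. The function $\Lambda_k$ is strictly decreasing in $w$. After decreasing $w$ slightly, we can find $t'<t$ with
\[
(k-1)R+I_k^1(q,w)<kt'<I_k^0(q,w).
\]
Let $O$ be a closed ball around $(q,w)$ on which $I_k^0>kt'$. Willie uses the first $\lceil e^{nt'}\rceil$ blocks. He rejects if the test of Lemma \ref{energy} rejects, or if some $k$ blocks have their statistic in $O$. By the union bound, the false alarm probability vanishes.

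Suppose that $M/2$ indices are regular. With high probability, at least $\exp\{n(kt'-(k-1)R-o(1))\}$ of them are used $k$ or more times. For each of these, independently, the first $k$ outputs have their statistic in $O$ with probability at least $\exp\{-n(I_k^1(q,w)+o(1))\}$. So Willie rejects with probability $1-o(1)$.

\emph{Step 3: case 2.} Here $\Lambda_2(1,1)=-\frac12\ln(1-\rho^2)\ge R$, so $E_2=0$ and $t^*=R/2$. If $T=o(\sqrt M)$, then with high probability no message is repeated. The ordinary Gaussian codebook thus has $V_T\to0$.

\emph{Step 4: case 1.} Let $\bar t=\min_{k>\kappa/(2\theta)}t_k$. Then $\bar t\ge t^*$ and $R(1-2\theta/\kappa)\le\bar t<R$. It suffices to show that our scheme has $V_T\to0$ for $T=\lfloor e^{nt}\rfloor$ with $R(1-3\theta/\kappa)<t<\bar t$. For small $\theta_1$, Proposition \ref{hybrid} applies, and so does Lemma \ref{small} with $y=\kappa/2$.

Since $\pi\le\lambda^{k_0-1}$ and $t<R$, a large constant $k_0$ gives $M\pi\to0$. Lemma \ref{small} handles the terms of \eqref{master} with $i\le\kappa/(2\theta)$. Fix $i$ with $\kappa/(2\theta)<i\le k_0$. Take $A=M^{i-1}$ in \eqref{beta} and put $\varepsilon_i=\|L_i\min(1,L_i/A)\|_1$. Then
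\[
M\lambda^i\beta_i\le\big((T/N)^i\,M\lambda^i\varepsilon_i\big)^{1/2}+M\lambda^i\varepsilon_i .
\]
As $T/N=O(n)$, it is enough that $M\lambda^i\varepsilon_i$ be exponentially small.

The density $L_i$ is the sum of two parts. One is a mixture of the densities $L^c$ over the shell. The other comes from $*$ and is at most $n^i$. The function $v\mapsto v\min(1,v/A)$ is increasing and grows by a factor at most $4$ when $v$ is doubled. The second part therefore contributes at most $4n^{2i}/M$, and Step 1 applies to the first. This gives
\[
\varepsilon_i\le e^{-n(\min(F_i,R)-o(1))},\qquad F_i=\min_{q,w}\big\{I_i^1+[(i-1)R-\Lambda_i]^+\big\}.
\]

We claim that $F_i<R$ implies $F_i\ge E_i$. This is clear if $\Lambda_i\ge(i-1)R$ at the minimizer. Otherwise the minimizer is a stationary point of $2I_i^1-I_i^0$. Differentiating in $q$ gives
\begin{equation}\label{stat}
2\Big(1-\frac1q\Big)=\frac1{1+\theta}-\frac1{q+i\theta q^2}.
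\end{equation}
But $J(q)\le F_i<\theta/2$ forces $q=1+O(\sqrt\theta)$. The left side of \eqref{stat} is then $O(\sqrt\theta)$. Since $i\theta>\kappa/2$, the right side exceeds a positive constant depending only on $r$. This is impossible for small $\theta_1$, which proves the claim. Consequently
\[
\limsup\frac1n\ln(M\lambda^i\varepsilon_i)\le R+i(t-R)-\min(E_i,R)=i\,\big(t-\min(t_i,R)\big)<0 .\qedhere
\]
\end{proof}

\section{The Lifetime of the Ordinary Gaussian Codebook}
For the ordinary codebook, a statistic built from pairs of blocks already determines the lifetime exponent. Put
\[
t_G=\frac12\max_{0\le s\le1}\Big\{(1+s)R+\frac s2\ln(1-\rho^2)+\frac12\ln(1-s^2\rho^2)\Big\},\qquad
\Delta=(1-\rho^2)^{-n}-(1+\rho^2)^{-n}.
\]
Note that $R/2\le t_G<R$.

\begin{Theorem}\label{plain}
The ordinary Gaussian codebook has the following properties.
\begin{enumerate}
\item Fix any $\theta,R,t>0$, and let $M=\lceil e^{nR}\rceil$ and $T=\lceil e^{nt}\rceil$. Then $V_T\to0$ if $t<t_G$, and $V_T\to1$ if $t>t_G$.
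\item In the setting of Theorem \ref{main}, $V_T\to0$ if $T=o(M(1-\rho^2)^{n/2})$, and $V_T\to1$ if $T\sqrt\Delta/M\to\infty$.
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{appB}.

\begin{Remark}
For $\theta=n^{-\tau}$ with $\tau\le1/2$, the two conditions in part 2 meet. The transition occurs at order $M$ for $\tau=1/2$, and at $M\exp\{-(\frac12+o(1))n^{1-2\tau}\}$ for $\tau<1/2$. For $\tau>1/2$ the lifetime is $O(Mn^{\tau-1/2})$. Comparison with \eqref{three} shows a loss of order at least $\sqrt n$ for $\tau\ge1/2$. For $\tau<1/2$ the loss exceeds $\exp\{\frac14n^{1-2\tau}\}$, because $r/(2\kappa)<1/4$.
\end{Remark}

\section{Numerical Results}
Table \ref{tab} lists the constants in \eqref{three}. At half of capacity and $\theta=n^{-1/2}$, an optimal scheme sends each codeword about $1.55\sqrt n$ times on average before it is detected. The ordinary Gaussian codebook allows only a bounded average number of uses. As $r\to1$, the constant $\kappa$ tends to infinity, since a code near capacity has little redundancy to reveal.

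\begin{table}[h]
\centering
\caption{Constants of the optimal lifetime}\label{tab}
\begin{tabular}{cccc}
\toprule
$r$ & $\kappa$ \ ($\tau>1/2$) & $\omega\kappa$ \ ($\tau=1/2$) & $r/(2\kappa)$ \ ($\tau<1/2$)\\
\midrule
0.25 & 0.734 & 0.384 & 0.170\\
0.50 & 2.513 & 1.55 & 0.099\\
0.90 & 36.15 & 30.7 & 0.012\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
At vanishing $\bm{snr}$, a secret codebook with uniform messages can be reused until one codeword has been sent about $\kappa/\theta$ times. No choice of the codebook distribution lasts longer. The ordinary Gaussian codebook fails earlier, and a vanishing fraction of suitably chosen dummy blocks closes the gap. We have not shown that the optimum can be reached with no dummy blocks at all. The optimal exponent at fixed $\bm{snr}$ also remains open outside the two ranges of Theorem \ref{fixed}.

\appendices
\section{Proof of Lemma \ref{small}}\label{appA}
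For the ordinary label, each coordinate of $i$ normalized outputs is a Gaussian vector. Its covariance has the eigenvalue $1+(i-1)\rho$ once and $1-\rho$ with multiplicity $i-1$. A Gaussian integral gives $\|L_i\|_{1+s}^{1+s}=e^{n\psi_i(s)}$ when $s(i-1)\rho<1$, where
\begin{equation}\label{psi}
\psi_i(s)=\phi_s((i-1)\rho)+(i-1)\phi_s(-\rho),\qquad\phi_s(x)=-\tfrac s2\ln(1+x)-\tfrac12\ln(1-sx).
\end{equation}
For the label of our scheme, $L_i$ is at most the ordinary density plus $n^i$. In both cases \eqref{betas} yields
\begin{equation}\label{bb}
\beta_i\le4n^i\big(N^{-is}e^{n\psi_i(s)}\big)^{1/(1+s)}.
\end{equation}

If $i\theta\le r/20$, take $s=1$. Since $\phi_1(x)\le x^2$ for $|x|\le1/2$, we have $n\psi_i(1)\le ni^2\theta^2\le0.1\,i\ln M$. Thus $(4\lambda)^i\beta_i\le(16n^3)^iM^{-0.445i}$, which proves part 1.

For part 2, define $c\in(0,1/4)$ by $J(1+y)=(1-4c)ry/2$. Choose $s\in(0,1]$ with $sy\le cr$, and take $\eta\le\min\{0.01,\ csr/120\}$. For $x>-1$ and $|sx|\le1/2$ we have $\phi_s(x)\le sJ(1+x)+s^2x^2/2$. Since $J(1+x)/x$ is increasing, it follows that
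\[
\phi_s(x)\le(1-3c)\,srx/2\quad(0\le x\le y),\qquad\phi_s(-\rho)\le s\theta^2\le csr\theta/2 .
\]
Hence $n\psi_i(s)\le(1-2c)si\ln M$ for $i\le y/\theta$. By \eqref{bb}, $(4\lambda)^i\beta_i\le M^{-csi/3}$ for large $n$. If $i>r/(20\theta)$, then $i\ge6/(cs)$ and this bound is at most $M^{-2}$. There are $O(n)$ such terms. By part 1, the remaining terms with $i\ge3$ sum to $O(M^{-1.2})$. \qed

\section{Proof of Theorem \ref{plain}}\label{appB}
\subsection{Indistinguishability}
In both parts $\lambda\to0$. Put $N=\lfloor T/2\rfloor$. With high probability, at least $N$ blocks carry a message that occurs only once. Their outputs are independent with law $\gamma$. Some message occurs more than $k_0$ times with probability at most $M\lambda^{k_0+1}$.

Condition on the number of occurrences of each message. Replace the outputs of the repeated messages by independent samples from $\gamma$, one message at a time. For a message that occurs $k\le k_0$ times, reveal everything except its blocks and $N-k$ randomly chosen blocks with unrepeated messages. Its blocks form a uniform $k$-subset of these $N$ positions. The density of these $N$ outputs is therefore
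\[
1+\sum_{i=2}^k\frac{(k)_i}{(N)_i}S_{i0},
\]
where $(k)_i$ is the falling factorial. For $k_0\le N/2$ we have $(N)_i\ge(N/2)^i$. The sum of $(k)_i$ over all messages has mean at most $M\lambda^i$. Lemma \ref{ustat} now gives
\begin{equation}\label{plainb}
V_T\le o(1)+M\lambda^{k_0+1}+M\sum_{i=2}^{k_0}(4\lambda)^i\beta_i .
\end{equation}

In part 2, by monotonicity we may assume $T\ge M(1-\rho^2)^{n/2}/n$, so that $N=M^{1-o(1)}$. Take $k_0=\lfloor2r/\theta\rfloor$. Since $\lambda\le e^{-n\rho^2/2}$, we have $M\lambda^{k_0+1}\le M^{-1+o(1)}$. Lemma \ref{small} with $y=2r<\kappa$ handles $i\ge3$. By \eqref{betas} with $s=1$, the term $i=2$ is $O(\lambda(1-\rho^2)^{-n/2})=o(1)$.

In part 1, take a large constant $k_0$. By \eqref{betas}, term $i$ of \eqref{plainb} vanishes if
\begin{equation}\label{cond}
it<(1+s)(i-1)R-\psi_i(s)\qquad\text{for some }s\in[0,1].
\end{equation}
Let $s_0$ attain the maximum defining $t_G$, so that $2t_G=(1+s_0)R-\psi_2(s_0)$. Put $m=i-1$. By \eqref{psi},
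\[
2\psi_i(s_0/m)=s_0\Big[-\ln(1-x)-\frac{\ln(1+mx)}m\Big]_{x=\rho}+\Big[-\ln(1-x)-m\ln\Big(1+\frac xm\Big)\Big]_{x=s_0\rho}.
\]
Both brackets vanish at $x=0$. Their derivatives are $ix/((1-x)(1+mx))$ and $ix/((1-x)(m+x))$, and each is at most $ix/(1-x^2)$. So both brackets are at most $-\frac i2\ln(1-x^2)$, and $\psi_i(s_0/m)\le\frac i2\psi_2(s_0)$. At $s=s_0/m$, the right side of \eqref{cond} is thus at least
\[
iR-(1-s_0)R-\tfrac i2\psi_2(s_0)\ge it_G .
\]
Hence \eqref{cond} holds for all $i\ge2$ when $t<t_G$.

\subsection{Detection}
Let $K(z,z')$ be symmetric and odd in each argument. Write $\E_1$ for the expectation under the density $L=L_2$, and put $\nu=\E_1K$. Consider the statistic $\sum_{t<t'}K(Z_t,Z_{t'})$. Under $\gamma^{\otimes T}$ it has mean zero and variance at most $T^2\|K\|_2^2$.

Under the scheme, first take the terms with $W_t\ne W_{t'}$. Changing the sign of one codeword and of the noise in its blocks preserves the law. So these terms have mean zero, and two of them are uncorrelated unless they involve the same two messages. If they share one block, this has probability at most $1/M$, and the covariance is then at most $\rho\|K\|_2^2$ by the Hermite expansion. If they share no block, the corresponding bounds are $2/M^2$ and $\rho^2\|K\|_2^2$. The variance of their sum is therefore $O(T^2(1+\lambda\rho)^2\|K\|_2^2)$.

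The terms with $W_t=W_{t'}$ have total mean $\binom T2\nu/M$. Counting the sets of two, three and four blocks with a common message bounds the variance of their sum by $O((T^2/M)(1+\lambda)^2\E_1K^2)$. By Chebyshev's inequality, $V_T\to1$ if $\lambda\rho=O(1)$ and
\begin{equation}\label{det}
\frac{\lambda^2\nu^2}{\|K\|_2^2}\to\infty,\qquad\frac{T^2\nu^2}{M(1+\lambda)^2\,\E_1K^2}\to\infty .
\end{equation}
For a kernel $F$, put $F^-(z,z')=F(z,-z')$. Mehler's formula gives $\langle L,L\rangle=(1-\rho^2)^{-n}$ and $\langle L,L^-\rangle=(1+\rho^2)^{-n}$.

In part 2, $\Delta\ge n\rho^2$, so by discarding blocks we may assume $\lambda\le1/\theta$. Take $K=L-L^-$. Then $\nu=\Delta$, $\|K\|_2^2=2\Delta$ and $\E_1K^2\le4\|L\|_3^3=4e^{O(n\theta^2)}=M^{o(1)}$. Both conditions in \eqref{det} follow from $\lambda^2\Delta\to\infty$.

In part 1, we may assume $t_G<t<R$. Take $F=\min(1,L/M)$ and $K=F-F^-$, and put $\varepsilon=\E_1F$. Under $\E_1$, $\ln L$ is a sum of $n$ i.i.d.\ variables with cumulant generating function $\psi_2$, which is finite in a neighborhood of $[0,1]$. Cram\'er's theorem and Varadhan's lemma \cite{Dembo} give
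\[
-\frac1n\ln\varepsilon\to\max_{0\le s\le1}\{sR-\psi_2(s)\}=2t_G-R<R .
\]
Since $\E_1F^-\le1/M$, for large $n$ we have $\nu\ge\varepsilon/2$ and $\E_1K^2\le\E_1(F+F^-)\le2\varepsilon$. As a function of $L$, $F$ is nondecreasing with Lipschitz constant $1/M$. Hence
\[
\nu=\tfrac12\langle L-L^-,K\rangle\ge\tfrac M2\|K\|_2^2 .
\]
Both ratios in \eqref{det} are thus at least a constant times $T^2\varepsilon/M=e^{2n(t-t_G+o(1))}$, which tends to infinity. \qed

\end{document}
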